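# Lexicographic Planning and Optimal Rescheduling under Subadditive Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner solves a nominal instance, $k$ jobs are then cancelled, and a recovery stage may migrate a limited number of the remaining jobs. We determine how close the recovered solution can stay to the perfect-knowledge optimum for assignment problems with monotone subadditive costs. This class includes $R||C_{\max}$, min-max partitioning, facility location and network design.

When cancellations occur one at a time and $g\ge160$ migrations are allowed after each, the optimal price of robustness is $\Theta(1+\log k/\log g)$. When unused migrations can be saved, two per cancellation give ratio 6, and the best constant that any migration rate can approach is exactly 5. Both guarantees come from one lexicographic plan. For a single recovery with $g$ migrations and a plan within $1+\varepsilon$ of the nominal optimum, the optimal price is
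$$\Theta\Big(1+\frac1\varepsilon+\frac{k}{\varepsilon(g+1)}+\min\Big\{\sqrt k,\frac{k}{g+1}\Big\}\Big).$$
None of these bounds depends on the number of jobs or machines. For $R||C_{\max}$, all three are attained up to constant factors in polynomial time.

## 1 Introduction

A schedule is often fixed before it is known which jobs will be needed. In two-stage robust optimization with recovery [2, 3], (i) a planning stage computes a solution $S_{init}$ for a nominal instance $I_{init}$, and (ii) a recovery stage turns it into a solution $S_{rec}$ for the realized instance $I_{new}$. New jobs are easy to handle in this setting, since they can be scheduled separately and added to the plan. Cancellations are harder. A single cancellation can lower the optimum by an arbitrary factor and thereby make many planned assignments too expensive.

Letsios, Mistry and Misener [1] study identical machines. They show that a schedule with lexicographically minimal machine completion times (LexOpt) has price of robustness 2 under one perturbation, and they bound the price under several. They evaluate recovery with $g$ migrations only numerically. They also suggest extensions to min-max partitioning problems with general costs, such as facility location and network design. This paper gives tight bounds for general costs and bounded migration together.

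**Uncertainty Set.** At most $k$ nominal jobs are cancelled. For a single recovery, we also allow any number of job arrivals and machine failures, and costs may vary by a factor $f$. For repeated recovery, jobs are cancelled one by one in an unknown order.

**Performance Guarantee.** As in [1], the *price of robustness* is the worst-case ratio between the cost of $S_{rec}$ and the optimum of $I_{new}$. Every reassignment of a planned job counts as one migration.

**Related Work.** On identical and related machines, bounded migration yields constant ratios, and on identical machines it yields approximation schemes [4, 5, 6]. On unrelated machines with arrivals and departures, Awerbuch et al. [7] obtain ratio $O(\log n)$ with $O(\log n)$ amortized reassignments per job. Krishnaswamy, Li and Suriyanarayana [8] show that ratio $\rho$ in that model requires $n^{\Omega(1/\rho)}$ amortized reassignments. These bounds grow with the instance, and the reassignments are charged to all jobs, including unperturbed ones. We know of no earlier guarantee for unrelated machines in terms of the number of cancellations alone.

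Constant recourse per update is known for metric Steiner tree under deletions [9], and for set cover with ratio $O(\log n)$ [10, 11]. Those results count changed edges or sets. One such change can reassign arbitrarily many terminals or elements, so they do not bound migrations.

The extreme case $k=n$, $g=0$ with no constraint on the nominal cost is universal optimization, where Jia et al. [12] found the $\tilde\Theta(\sqrt n)$ behaviour of set cover. Our concern is the dependence on $k$, $g$ and $\varepsilon$. Alghouass et al. [13] also trade nominal cost against robustness, but they compare with the min-max optimum and allow no recovery.

**Lexicographic Optimization.** LexOpt does not extend to unrelated machines. There, every nominally optimal plan can have an arbitrarily large price after one cancellation, for any fixed $g$ (Appendix A). We use a different lexicographic order: first schedule as many jobs as possible at cost 1, then as many further jobs as possible at cost 2, then at cost 4, and so on. This doubling construction is classical for latency, completion-time and incremental problems [14–17]. Our contribution is its behaviour under cancellations and the recovery algorithms built on it.

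**Contributions and Paper Organization.** Table 1 lists the results.

| Migration budget | Optimal price of robustness | Tight for | Theorem |
|---|---|---|---|
| $g$ in one recovery, nominal loss $1+\varepsilon$ | $\Theta\big(f^2\big(1+\frac1\varepsilon+\frac{k}{\varepsilon(g+1)}+\min\{\sqrt k,\frac k{g+1}\}\big)\big)$ | unrelated machines | 1 |
| $k$ in one recovery, $k$ unknown, $f=1$ | $5$ | facility location | 2 |
| $2r$ per cancellation, amortized | between $5$ and $5+1/r$ | facility location | 2 |
| $g\ge160$ after each cancellation | $\Theta(1+\log k/\log g)$ | restricted assignment | 3 |

*Table 1. The upper bounds are deterministic and hold for all subadditive costs. The lower bounds in the first and last rows also hold against randomized algorithms.*

Theorem 3 is the main technical result. Its algorithm cannot save migrations for the moment at which the optimum drops. It must therefore prepare for drops of every size at once, using constantly many migrations per step.

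Section 2 defines the problem. Section 3 presents two planning algorithms. Section 4 presents the recovery algorithms and proves their guarantees. Section 5 concludes. The appendices prove tightness.

## 2 Problem Definitions

This section defines the scheduling problem (Section 2.1), the subroutine that our algorithms use (Section 2.2), and the perturbations (Section 2.3).

### 2.1 Subadditive Scheduling Problem

An instance has a set $\mathcal J$ of $n$ jobs, each with a finite nonempty set of *options*. A *schedule* of $X\subseteq\mathcal J$ selects one option for each job of $X$. Each schedule $S$ has a cost $C(S)\ge0$, and the empty schedule costs 0. The cost is

- *monotone*: deleting jobs from a schedule does not increase its cost, and
- *subadditive*: $C(S\cup S')\le C(S)+C(S')$ for schedules of disjoint job sets.

Let $\mathrm{OPT}(X)$ be the minimum cost of a schedule of $X$.

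In min-max partitioning, the options are machines and $C(S)=\max_i c_i(\text{jobs on machine } i)$, where each $c_i$ is monotone and subadditive. Additive $c_i$ give $R||C_{\max}$. In facility location, a client chooses a facility. In network design, a terminal pair chooses a path, and we pay for the union of the paths.

A job with $\mathrm{OPT}(\{j\})=0$ can be given a zero-cost option and ignored. After scaling, our algorithms may thus assume $\mathrm{OPT}(\{j\})\ge1$ for all $j$. For nonempty $X$, let $\theta(X)$ be the smallest of $1,2,4,\dots$ that is at least $\mathrm{OPT}(X)$. Then $\theta(X)<2\,\mathrm{OPT}(X)$.

### 2.2 Partial Scheduling Problem

For a job set $U$ and a budget $b$, define
$$\mu(U,b)=\max\{|Y|:Y\subseteq U,\ \mathrm{OPT}(Y)\le b\},\qquad \mathrm{def}(U,b)=|U|-\mu(U,b).$$
The *deficiency* $\mathrm{def}(U,b)$ is the least number of cancellations that bring the optimum of $U$ down to at most $b$. Both functions are nondecreasing in $U$, so removing one job lowers the deficiency by 0 or 1.

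The *partial problem* asks for a cheapest schedule of $z$ jobs out of a given set $U$. We assume a $\beta$-approximation algorithm for it. Trying every $z$ gives a procedure $\mathrm{Cover}(U,b)$ that schedules at least $\mu(U,b)$ jobs of $U$ at cost at most $\beta b$. Our algorithms make polynomially many calls to it.

Exact optimization gives $\beta=1$, which is the setting of Table 1. In polynomial time, $R||C_{\max}$ has $\beta=2$. Indeed, Shmoys and Tardos [20] show that if a schedule with assignment cost at most $K$ and makespan at most $T$ exists, then one with assignment cost at most $K$ and makespan at most $2T$ can be found. We apply this with an extra machine of zero processing time and unit assignment cost, which receives the omitted jobs. Constant $\beta$ is also available for metric facility location [21] and rooted Steiner tree [22].

### 2.3 Perturbations

**Definition 1.** An instance $I_{new}$ belongs to the uncertainty set $\mathcal U(k,f)$, where $f\ge1$, if it contains a set $X\subseteq\mathcal J$ of *stable* jobs such that:

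- $|\mathcal J\setminus X|\le k$,
- stable jobs may lose options but do not gain any, and
- the cost of every remaining schedule of stable jobs changes by a factor in $[1/f,f]$.

A stable job whose planned option still exists is *binding*, and changing its option is a *migration*. All other jobs of $I_{new}$ are *free*.

This differs from [1] in two ways. A job that changes by more than the factor $f$ is treated as a cancellation followed by an arrival, and machine activations are excluded. On unrelated machines, a job that becomes arbitrarily slow on its planned machine has to move, and an arbitrarily fast new machine defeats every fixed migration budget.

The following observation reduces a single recovery to cancellations.

**Lemma 1.** *Let $X$ be the stable jobs of $I_{new}\in\mathcal U(k,f)$. Suppose that, for some $Y\subseteq X$, the restriction of $S_{init}$ to $X\setminus Y$ has nominal cost at most $\rho\,\mathrm{OPT}(X)$. Then $|Y|$ migrations achieve ratio $f^2\rho+\beta$.*

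*Proof.* Let $\mathrm{OPT}_{new}$ be the optimum of $I_{new}$. Restricting an optimal schedule to $X$ shows that $\mathrm{OPT}(X)\le f\,\mathrm{OPT}_{new}$. Keep the binding jobs outside $Y$, at new cost at most $f\rho\,\mathrm{OPT}(X)$. Assign all other jobs as in a $\beta$-approximate schedule of $I_{new}$. ∎

In a *cancellation sequence*, $X_0=\mathcal J$ and step $t$ removes one job from $X_{t-1}$ to give $X_t$. Costs do not change. The algorithm must hold a schedule of $X_t$ at the end of every step, without knowing the future.

## 3 Planning Algorithms (Stage 1)

Section 3.1 presents the lexicographic plan used for Theorems 2 and 3. Section 3.2 presents the hedged plan used for Theorem 1.

### 3.1 Lexicographic Plan

Fix an integer $L$ with $2^L\ge\mathrm{OPT}(\mathcal J)$. The *levels* are $0,\dots,L$. A *block* of level $\ell$ is a schedule of cost at most $\beta^22^\ell$. Each job has a *target block*, whose level is the job's *target level*. Let $U_\ell$ be the set of uncancelled jobs with target level greater than $\ell$.

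Each level also has a *quota* $q_\ell$, which limits the size of its next block. At the start, all target levels are $\infty$ and all quotas are $n$.

**Algorithm 1:** $\mathrm{Sweep}(a,a')$. For $\ell=a,a+1,\dots,a'$:

1. Call $\mathrm{Cover}(U_\ell,\beta2^\ell)$. If it schedules more than $q_\ell$ jobs, keep only $q_\ell$ of them.
2. Make the result a new block of level $\ell$, and *retarget* its jobs to this block. They leave $U_\ell$.
3. Set $q_\ell$ to the minimum of the size of the new block and $|U_\ell|$.

The *lexicographic plan* runs $\mathrm{Sweep}(0,L)$ and schedules every job as in its target block. For $\beta=1$, any partition into blocks $B_0,\dots,B_L$ that lexicographically maximizes $(|B_0|,\dots,|B_L|)$ is a valid outcome.

**Lemma 2.** *Consider any sequence of sweeps and cancellations, and let $X$ be the current set of jobs.*

1. *The sets $U_\ell$ and the quotas $q_\ell$ never grow, and $q_\ell\ge\mu(U_\ell,\beta2^\ell)$. Hence $|U_\ell|\le q_\ell+\mathrm{def}(X,\beta2^\ell)$.*
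2. *$\mathrm{Sweep}(a,a')$ retargets at most $\min\{|U_a|,\sum_{\ell=a}^{a'}q_\ell\}$ jobs, where both quantities are measured before the sweep.*
3. *After $\mathrm{Sweep}(a,a')$, we have $|U_a|\le\mathrm{def}(X,\beta2^a)$ and $\sum_{\ell=a}^{a'}q_\ell\le2\,\mathrm{def}(X,\beta2^a)$.*

*Proof.* 1. Target levels only decrease. By induction, a new block of level $\ell$ has between $\mu(U_\ell,\beta2^\ell)$ and $q_\ell$ jobs. Afterwards, $\mu(U_\ell,\beta2^\ell)$ is at most the size of that block and at most $|U_\ell|$. So the new quota is valid and is no larger than the old one.

2. The new blocks are disjoint subsets of the old $U_a$, and each respects its quota.

3. The first block removes at least $\mu(U_a,\beta2^a)$ jobs from $U_a$. What remains has size at most $\mathrm{def}(X,\beta2^a)$, and this bounds the new $q_a$. The later blocks are disjoint subsets of this remainder, and their sizes bound the other quotas. ∎

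Every tail of $\mathrm{Sweep}(0,L)$ is itself a sweep. Hence the lexicographic plan satisfies, for every level $a$,
$$|U_a|\le\mathrm{def}(\mathcal J,\beta2^a),\qquad \sum_{\ell\ge a}q_\ell\le2\,\mathrm{def}(\mathcal J,\beta2^a).\tag{1}$$
In particular $U_L=\emptyset$, so every job is scheduled.

### 3.2 Hedged Plan

When only $g\ll k$ migrations are allowed, jobs that are cheap on their own must be kept out of expensive blocks. The hedged plan spends a limited amount of nominal cost on this.

Its input is $\varepsilon>0$, the budget $g$, and any schedule $S_0$ of $\mathcal J$. It does not know $k$. Put
$$h=g+1,\qquad \alpha=1+\varepsilon,\qquad b^*=\frac{\varepsilon\,C(S_0)}{10\alpha\beta}.$$
The set $W$ holds the jobs not yet handled.

**Algorithm 2: Hedged plan.** Set $W=\mathcal J$ and $p=1$. For $b=1,2,4,\dots$, as long as $b\le b^*$ and $W\ne\emptyset$, run *round $b$*:

1. (*Bulk step.*) Fix the schedule $\mathrm{Cover}(W,b)$ and remove its jobs from $W$. Set $N=|W|$.
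2. While $W\neq\emptyset$ and $pN\le\alpha hb$, run $\mathrm{Hedge}(p)$ and then double $p$.

Finally, fix the jobs left in $W$ as in $S_0$.

**Algorithm 3:** $\mathrm{Hedge}(p)$. Set $w=|W|$ and $P=\emptyset$.

1. While $\mathrm{Cover}(W,p)$ schedules at least $h$ jobs, record its restriction to $h$ of them as a *packet*, and move these jobs from $W$ to $P$. Let $n_p=|P|$ when this loop ends.
2. If $w>h^2$ and $n_p>0$, set $\delta=p\sqrt w/n_p$ and do the following. While $\mathrm{Cover}(P,\delta z)$ schedules at least $z$ jobs for some integer $z\ge1$, fix $z$ of them as in that schedule and remove them from $P$.
3. Fix the jobs left in $P$ as in their packets.

**Lemma 3.** *For every $B>0$, the rounds with $b\le B$ fix a schedule of cost at most $10\alpha\beta B$. In particular, the hedged plan costs at most $(1+\varepsilon)C(S_0)$.*

*Proof.* In one call of $\mathrm{Hedge}(p)$, the packets cost at most $\beta pw/h$. Step 2 costs at most $\beta\delta n_p=\beta p\sqrt w$, which is at most $\beta pw/h$ whenever that step runs.

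In round $b$ we have $w\le N$, and $p$ doubles while $pN\le\alpha hb$. So the calls of the round cost at most $4\alpha\beta b$ in total. With the bulk step, the round costs at most $5\alpha\beta b$. Summing over $b$ proves the first claim. Taking $B=b^*$ proves the second. ∎

**Lemma 4.** *Let $\mathrm{OPT}(X)\le\theta$. Consider the calls $\mathrm{Hedge}(p)$ that have $p\le\theta$ and start with $w\le k$. The jobs of $X$ fixed by these calls cost at most $5\beta\theta\min\{\sqrt k,k/h\}$.*

*Proof.* The calls with $w\le h^2$ handle at most $\min\{k,h^2\}$ jobs in total. Their packets cost at most
$$\beta\theta\min\{k/h,h\}\le\beta\theta\min\{k/h,\sqrt k\}.$$

If some call has $w>h^2$, then $\min\{\sqrt k,k/h\}=\sqrt k$. Step 2 of these calls costs at most $\sum_p\beta p\sqrt k\le2\beta\theta\sqrt k$.

In such a call, let $Z$ be the jobs of $X$ fixed in Step 3. If $\delta|Z|\ge\theta$, then Step 2 could have continued with $z=|Z|$. Hence $|Z|<\theta/\delta$. Each job of $Z$ lies in a packet of cost at most $\beta p$, so $Z$ costs at most
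$$\frac{\beta p\theta}{\delta}=\beta\theta\,\frac{n_p}{\sqrt w}\le2\beta\theta\big(\sqrt w-\sqrt{w-n_p}\big).$$
The next call starts with at most $w-n_p$ jobs. These terms therefore sum to at most $2\beta\theta\sqrt k$. ∎

## 4 Recovery Algorithms with Bounded Migration (Stage 2)

This section analyzes a single recovery (Section 4.1), a budget proportional to the number of cancellations (Section 4.2), and a fixed budget after each cancellation (Section 4.3). We assume that at least one stable job remains, since otherwise the claims are trivial.

### 4.1 Single Recovery

**Theorem 1.** *Let $\varepsilon>0$, $g\ge0$ and $h=g+1$.*

1. *The hedged plan costs at most $(1+\varepsilon)C(S_0)$. For all $k$ and $f$ simultaneously, it can be recovered under $\mathcal U(k,f)$ with $g$ migrations and ratio at most*
$$\beta+\beta f^2\Big(20\frac{(1+\varepsilon)^2}{\varepsilon}+48\frac{k}{\varepsilon h}+10\min\Big\{\sqrt k,\frac kh\Big\}\Big).$$
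2. *For $k\ge1$, the optimal price of robustness under $\mathcal U(k,f)$, with $g$ migrations and nominal cost at most $(1+\varepsilon)\mathrm{OPT}(\mathcal J)$, is*
$$\Theta\Big(f^2\Big(1+\frac1\varepsilon+\frac{k}{\varepsilon h}+\min\Big\{\sqrt k,\frac kh\Big\}\Big)\Big).$$
*The lower bound holds for $R||C_{\max}$ and for randomized plans.*

*Proof.* Lemma 3 bounds the nominal cost. Let $X$ be the stable jobs and $\theta=\theta(X)$.

If $\mathrm{Hedge}(\theta)$ is executed, let $Y=X\cap W$ immediately after it. Its first loop ended because fewer than $h$ jobs were scheduled, and $\mathrm{OPT}(Y)\le\theta$. Hence $|Y|\le g$. If $\mathrm{Hedge}(\theta)$ is never executed, let $Y=\emptyset$. In both cases, no job of $X\setminus Y$ is fixed after $\mathrm{Hedge}(\theta)$.

The bulk step of round $\theta$, if executed, leaves at most $\mathrm{def}(\mathcal J,\theta)\le k$ jobs in $W$. Suppose that a round $b/2\ge\theta$ ends with $W\ne\emptyset$ and with $\mathrm{Hedge}(\theta)$ not yet executed. Its loop condition failed with $p\le\theta$ and $N\le k$, so
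$$b<\frac{2\theta k}{\alpha h}.\tag{2}$$

The planned cost of $X\setminus Y$ has four parts.

- The rounds $b\le\theta$ cost at most $10\alpha\beta\theta$, by Lemma 3.
- Later bulk steps that precede $\mathrm{Hedge}(\theta)$ satisfy (2). They cost at most $4\beta\theta k/(\alpha h)$.
- Later calls $\mathrm{Hedge}(p)$ with $p\le\theta$ contribute at most $5\beta\theta\min\{\sqrt k,k/h\}$, by Lemma 4.
- The schedule $S_0$ contributes only if the rounds end with $W\neq\emptyset$ before $\mathrm{Hedge}(\theta)$. The first value $b>b^*$ then satisfies $b\le\theta$ or (2). Thus
$$C(S_0)=\frac{10\alpha\beta b^*}{\varepsilon}\le\beta\theta\Big(\frac{10\alpha}{\varepsilon}+\frac{20k}{\varepsilon h}\Big).$$

Add these terms, using $\alpha+\alpha/\varepsilon=(1+\varepsilon)^2/\varepsilon$ and $\theta<2\,\mathrm{OPT}(X)$. Lemma 1 then gives part 1.

For the upper bound in part 2, take $\beta=1$ and an optimal $S_0$. Apply part 1 with $\min\{\varepsilon,\max\{1,\sqrt{k/h}\}\}$ in place of $\varepsilon$, and use $\sqrt{k/h}\le1+\min\{\sqrt k,k/h\}$. Appendix A proves the lower bound. ∎

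### 4.2 Budget Proportional to the Number of Cancellations

**Theorem 2.** *The lexicographic plan has the following guarantees.*

1. *For all $k$ and $f$, it can be recovered under $\mathcal U(k,f)$ with $k$ migrations and ratio $4\beta^2f^2+\beta$.*
2. *For every integer $r\ge1$, ratio $4\beta^2+\beta(1+1/r)$ can be maintained throughout any cancellation sequence. For every $k$, the first $k$ steps use at most $2rk$ migrations.*

*For $\beta=f=1$, these ratios are $5$ and $5+1/r$. Conversely, for any function $\gamma$, no deterministic plan achieves a fixed ratio below 5 for all $k$ with $\gamma(k)$ migrations after $k$ cancellations.*

*Proof.* In this proof, $U_\ell$ and $q_\ell$ keep their values from the plan.

1. Let $2^\ell=\theta(X)$ and $Y=X\cap U_\ell$. By (1), $|Y|\le k$. The blocks of levels at most $\ell$ cost at most $\beta^22^{\ell+1}\le4\beta^2\mathrm{OPT}(X)$. Apply Lemma 1.

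2. Use the grid consisting of the value 1 at level 0 and the values $2^{\ell-1}(1+i/r)$, $i=1,\dots,r$, at each level $\ell\ge1$. Keep a grid value $b$, initially $2^L$.

At each time $t\ge0$, check whether $\mathrm{Cover}$ schedules all of $X_t$ at some grid value below $b$. If so, lower $b$ to the smallest such value, and let $\ell$ be its level. Move the jobs of $X_t\cap U_\ell$ to their options in that schedule.

At all times, $b\le\min\{\theta(X_t),(1+1/r)\mathrm{OPT}(X_t)\}$. The jobs in $U_\ell$ cost at most $\beta b$. The other jobs have never moved, and they cost at most $4\beta^2\mathrm{OPT}(X_t)$. This proves the ratio.

When $b$ is lowered to a value of level $\ell$, we have $\mathrm{OPT}(X_t)\le\beta2^\ell$. So at most $\mu(U_\ell,\beta2^\ell)\le q_\ell$ jobs move. This happens at most $r$ times per level. If $b$ has level $a$ after step $k$, then (1) bounds the total number of migrations by
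$$r\sum_{\ell\ge a}q_\ell\le2r\,\mathrm{def}(\mathcal J,\beta2^a)\le2rk.$$

Appendix B proves the converse. ∎

### 4.3 Fixed Budget after Each Cancellation

**Theorem 3.** *Let $g\ge160$ and $R=\lfloor\sqrt{g/40}\rfloor$. Starting from the lexicographic plan, Algorithm 4 migrates at most $g$ jobs after each cancellation. After $k\ge1$ cancellations, its schedule costs at most*
$$4\beta^2(3+\log_Rk)\,\mathrm{OPT}(X_k).$$
*Conversely, for all $g,k\ge1$, every algorithm with $g$ migrations per cancellation has price of robustness at least $\frac14\lfloor\log k/\log(8g)\rfloor$ within $k$ cancellations. This holds for restricted assignment and for randomized algorithms.*

The algorithm changes targets by occasional sweeps, and the actual schedule follows at a rate of $g$ jobs per step. We arrange the sweeps so that all future work above a level is proportional to the number of cancellations needed for the optimum to fall to that level. The work is then always finished in time.

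**Distances.** We maintain integers $d_\ell(t)$ that are nonincreasing in $\ell$ and satisfy
$$\mathrm{def}(X_t,\beta2^\ell)\le d_\ell(t)\le\mathrm{def}(X_t,2^\ell),\qquad d_\ell(t-1)-1\le d_\ell(t)\le d_\ell(t-1).\tag{3}$$
For $\beta=1$, these are the deficiencies. In general, let $o_\ell(t)$ be the least number of jobs omitted by $\mathrm{Cover}(X_t,2^{\ell'})$ over all $\ell'\le\ell$. Set $d_\ell(0)=o_\ell(0)$, and let $d_\ell(t)$ be the median of
$$d_\ell(t-1)-1,\qquad o_\ell(t),\qquad d_\ell(t-1).$$
The first two numbers are at most $\mathrm{def}(X_t,2^\ell)$. The last two are at least $\mathrm{def}(X_t,\beta2^\ell)$. Hence (3) holds, and the median preserves monotonicity in $\ell$.

**Scales and batches.** Each *scale* $i\ge0$ has a frontier $a_i$, and the levels $\ell\ge a_i$ are called *visited at scale $i$*. Initially, $a_i=\min\{\ell:d_\ell(0)<R^i\}$, and the interval $[a_i,L]$ is the *initial batch* of scale $i$. Scales with $R^i>n$ have $a_i=0$ and never act.

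Every job is scheduled as in its *actual block*, whose level is the job's *actual level*. A job is *pending* if its actual and target blocks differ. Initially, no job is pending.

**Algorithm 4: Recovery after cancellation $t$.**

1. Update the distances.
2. For each scale $i$, in decreasing order, if $a_i>0$ and $d_{a_i-1}(t)<R^{i-1}$:
   - let $a=\min\{\ell:d_\ell(t)<R^i\}$, and call $[a,a_i-1]$ a new *batch* of scale $i$;
   - if the quotas of the batch sum to more than $4d_a(t)$, run $\mathrm{Sweep}(a,a_i-1)$;
   - set $a_i=a$.
3. Move the $g$ pending jobs of highest actual level to their target blocks. If fewer than $g$ jobs are pending, move all of them.

**Lemma 5.**

1. *A level visited at scale $i$ has distance below $R^i$. A level with distance below $R^{i-1}$ is visited at scale $i$ once that scale has had its turn in the current step.*
2. *Once a batch of scale $i$ has been handled, its quotas sum to at most $4R^i$. For $i=0$, they are all zero.*
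3. *All levels of a non-initial batch of scale $i$ were previously visited at every larger scale. Such a batch retargets at most $4.5R^{i+1}$ jobs.*
4. *A non-initial batch retargets at most twice as many jobs as the amount by which it lowers the sum of its quotas.*

*Proof.* Part 1 follows from the definitions and the monotonicity of the distances.

Let $a$ be the lowest level of a batch. After the batch is handled, its quotas sum to at most $4d_a$. This follows from the test in Step 2, from Lemma 2.3, or, for an initial batch, from (1). Since $d_a$ is an integer below $R^i$, part 2 follows.

The levels of a non-initial batch have distance below $R^i$, and larger scales act first. By part 1, they are already visited at every larger scale. Part 2 for scale $i+1$ gives $q_a\le4R^{i+1}$. By Lemma 2, the batch retargets at most $|U_a|\le q_a+d_a\le4.5R^{i+1}$ jobs. This is part 3.

For part 4, a sweep starts with quota sum $\varphi>4d_a$. It retargets at most $\varphi$ jobs and leaves a quota sum of at most $2d_a<\varphi/2$. ∎

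The next lemma is the key step. Its bound covers the entire future of the sequence.

**Lemma 6.** *Fix a level $\ell$ and a time $t\ge0$. After step $t$, there are at most $40R^2d_\ell(t)$ retargetings of jobs whose previous target level exceeds $\ell$.*

*Proof.* If $d_\ell(t)=0$, then $\ell$ is visited at scale 0. So $q_\ell=0$, and $U_\ell=\emptyset$ by Lemma 2.1.

Otherwise, choose $s\ge1$ with $R^{s-1}\le d_\ell(t)<R^s$. Every level at or above $\ell$ is already visited at all scales larger than $s$. In particular, $|U_\ell|\le q_\ell+d_\ell(t)\le4.5R^{s+1}$. A job leaves $U_\ell$ only once, so this bounds the retargetings that end at a level at most $\ell$.

The remaining retargetings occur in future batches that contain a level above $\ell$. These batches have scale at most $s$. Call such a batch *special* if it contains $\ell$ or is the first future batch of its scale. Call it *ordinary* otherwise.

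*Special batches.* Batches of one scale are disjoint, so each scale has at most two special batches. By Lemma 5.3, they retarget at most
$$2\sum_{i=0}^s4.5R^{i+1}\le18R^{s+1}$$
jobs.

*Ordinary batches.* An ordinary batch lies entirely above $\ell$. Let $\ell'$ be one of its levels. We have $d_{\ell'}(t)>0$, since otherwise $\ell'$ would already be visited at every scale. Choose $j\in\{1,\dots,s\}$ with
$$R^{j-1}\le d_{\ell'}(t)<R^j.$$

We claim that the batch of scale $j$ containing $\ell'$ is either the last one formed by time $t$ or the first one formed after time $t$.

- Suppose that $\ell'$ is visited at scale $j$ by time $t$. A later batch of that scale is triggered by a lower level of distance below $R^{j-1}$. Had this happened by time $t$, we would have $d_{\ell'}(t)<R^{j-1}$, a contradiction.
- Suppose that $\ell'$ is not yet visited at scale $j$. Since $d_{\ell'}(t)<R^j$, the next batch of scale $j$ includes it.

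Level $\ell'$ is already visited at all scales above $j$, and by the claim its batch of scale $j$ is not ordinary. So every ordinary batch containing $\ell'$ has scale below $j$. By Lemma 5.3, each of them comes after the batch of scale $j$ that contains $\ell'$.

Ordinary batches can therefore lower $q_{\ell'}$ in total by at most its value just after that batch of scale $j$. By the claim, only two batches of each scale $j$ arise in this way. By Lemma 5.2, all ordinary batches together lower the quotas by at most
$$\sum_{j=1}^s2\cdot4R^j\le16R^s.$$
By Lemma 5.4, they retarget at most $32R^s\le16R^{s+1}$ jobs.

The total is at most $38.5R^{s+1}\le40R^2d_\ell(t)$. ∎

**Lemma 7.** *If $d_\ell(k)=0$, then no job has actual level above $\ell$ at the end of step $k$.*

*Proof.* Call a pending job *high* if its actual level exceeds $\ell$. Let $t\le k$ be the last time at which a step ends with no high job. Time 0 qualifies, so $t$ exists.

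Assume for contradiction that $t<k$. Each of the steps $t+1,\dots,k$ leaves a high job, so each of them migrates $g$ high jobs. At least one more high job remains after step $k$.

A job becomes high only when it is not pending and is retargeted from a level above $\ell$. So more than $g(k-t)$ such retargetings occur after step $t$. But (3) gives $d_\ell(t)\le k-t$, and Lemma 6 allows at most $40R^2(k-t)\le g(k-t)$ of them. Hence $t=k$.

As in the proof of Lemma 6, $d_\ell(k)=0$ implies $U_\ell=\emptyset$. So jobs that are not pending also have actual level at most $\ell$. ∎

*Proof of Theorem 3.* Let $2^\ell=\theta(X_k)$. By (3), $d_\ell(k)=0$. By Lemma 7, the actual schedule uses only blocks of level at most $\ell$.

It remains to count the blocks ever created at a level $\ell'$. One comes from the plan, and each scale contributes at most one more. Scale $i$ can contribute during the first $k$ steps only if
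$$d_{\ell'}(k)<R^i\le d_{\ell'}(0)\le d_{\ell'}(k)+k.$$
If two or more scales satisfy this, the largest one has $R^{i-1}\le R^i-R^{i-1}<k$. Thus at most $2+\log_Rk$ scales contribute.

By monotonicity and subadditivity, the schedule costs at most
$$(3+\log_Rk)\sum_{\ell'\le\ell}\beta^22^{\ell'}\le4\beta^2(3+\log_Rk)\,\mathrm{OPT}(X_k).$$
Appendix C proves the converse. ∎

## 5 Conclusion

Robustness against cancellations needs only monotone subadditive costs. For this whole class, the price of robustness is governed by the number of cancellations and the way migrations are budgeted, and not by the size of the instance. Without migration, it is $\Theta(\sqrt k)$ for an unconstrained plan and $\Theta(k)$ for a plan within a fixed factor above the nominal optimum. A sufficiently large constant budget per step lowers it to $\Theta(\log k)$. If that budget can be saved, the price is constant.

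Three questions remain. The upper bound of Theorem 3 does not cover $1\le g<160$. The constant 5 is optimal for the class, but the optimal constant for $R||C_{\max}$ may be smaller. Finally, the polynomial-time versions of Theorems 2 and 3 lose a factor $\beta^2$, where $\beta$ might suffice.

## Appendix A. Tightness for a Single Recovery

We give three instances of $R||C_{\max}$. The plan may be randomized and may know $k$, $g$ and $f$. Its expected nominal cost is at most $(1+\varepsilon)\mathrm{OPT}(\mathcal J)$. Each perturbation depends only on the distribution of the plan. *Slowing* a machine multiplies its processing times by $f$, and *speeding* it divides them by $f$. The largest of the three bounds gives Theorem 1.2.

**The term $1$.** Take two identical machines and $4h$ unit jobs. One machine receives at least $2h$ jobs in expectation. Slow it and speed the other. The expected recovered makespan is at least $f(2h-g)\ge fh$, while the optimum is at most $4h/f$. The ratio is at least $f^2/4$.

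**The terms $1/\varepsilon$ and $k/(\varepsilon h)$.** A unit job can run only on machine $M_0$. There are $s=4h+k-1$ further jobs. Each takes time $2\varepsilon/s$ on $M_0$ or time 1 on a private machine of its own, and can run nowhere else.

The nominal optimum is 1. So in expectation at most $s/2$ of the further jobs are planned on $M_0$. Keep the $4h$ of them that are most likely to be on their private machines. Cancel the other $k-1$ and the unit job. Speed $M_0$ and slow all private machines.

In expectation, at least $2h$ of the $4h$ kept jobs are on private machines. Hence, with probability at least $1/3$, at least $h$ of them are. In that event one stays there after $g$ migrations, and the makespan is at least $f$. The optimum is at most $8h\varepsilon/(sf)$. The ratio is at least
$$\frac{f^2s}{24h\varepsilon}\ge\frac{f^2}{24\varepsilon}\Big(1+\frac kh\Big).$$
A nominally optimal plan meets the nominal constraint for every $\varepsilon>0$. Thus LexOpt has unbounded price on unrelated machines already for $k=1$.

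**The term $\min\{\sqrt k,k/h\}$.** We adapt the complete-graph example from directed oblivious routing [18]. Let $d=\lfloor\frac18\min\{\sqrt k,k/h\}\rfloor$. If $d=0$, the first instance suffices.

Otherwise, take $d+1$ machines and put $\nu=\lceil4h/d\rceil$. For each pair of machines, create $\nu$ unit jobs that can run only on that pair. The number of jobs is at most $\nu d^2\le4hd+d^2\le k$.

Some machine $M$ has expected load at least $\nu d/2\ge2h$. Cancel all jobs that cannot run on $M$. Slow $M$ and speed the other machines. The expected recovered makespan is at least $f(\nu d/2-g)\ge f\nu d/4$. Placing every job on its other machine gives makespan $\nu/f$. The ratio is at least $f^2d/4$. ∎

## Appendix B. Tightness of the Constant 5

We use the lower bound for online bidding [17, Theorem 4(b)]. For every $\eta>0$, there is an $N$ with the following property. For all integers $0=b_0<b_1<\dots<b_m=N$, there are an index $i$ and an integer $t$ with
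$$b_{i-1}<t\le b_i\qquad\text{and}\qquad b_1+\dots+b_i>(4-\eta)t.$$

Assume without loss of generality that $\gamma$ is nondecreasing and integer-valued. We build a non-metric facility location instance in which every permitted connection is free.

For $t\in\{1,\dots,N\}$ and $a\in\{1,2\}$, facility $(t,a)$ has opening cost $t$. It has a private client $e_{t,a}$ that no other facility can serve. There are also client groups $G_1,\dots,G_N$, and the clients of $G_s$ can use exactly the facilities with $t\ge s$. Define the group sizes, for $s=N$ down to 1, by
$$k_s=2N+\sum_{u>s}|G_u|,\qquad |G_s|=2N(\gamma(k_s)+1).$$

Fix any plan. For each $s$, some facility $F_s$ serves more than $\gamma(k_s)$ clients of $G_s$, and its opening cost is at least $s$. Set $b_0=0$. While $b_{i-1}<N$, let $b_i$ be the opening cost of $F_{b_{i-1}+1}$. This sequence increases strictly to $N$. Take $i$ and $t$ from the bidding bound.

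The facilities $F_{b_0+1},\dots,F_{b_{i-1}+1}$ have distinct costs. So we can choose $a$ such that $(t,a)$ is not among them. Keep $G_1,\dots,G_t$ and $e_{t,a}$, and cancel all other clients. The new optimum is $t$.

For every $s\le t$, the number of cancellations is at most $k_t\le k_s$. The migration budget therefore cannot empty $F_s$. Facility $(t,a)$ must also be open. The recovered cost is at least
$$b_1+\dots+b_i+t>(5-\eta)t.$$
The argument is the same whether the cancellations occur together or one by one. ∎

## Appendix C. Tightness for a Fixed Budget after Each Cancellation

We simulate the halving adversary of Azar, Naor and Rom [19] using only cancellations. Let $D=\lfloor\log k/\log(8g)\rfloor$, which we may assume is at least 1. Let $Q=4g$.

The machines are the leaves of a complete binary tree of height $D$. A node of height $r\ge1$ owns $2^{r-1}Q^r$ jobs of size $Q^{-r}$, which can run on the $2^r$ leaves below it. By induction on $r$, a subtree of height $r$ owns at most $(2Q)^r$ jobs. The instance thus has at most $(8g)^D\le k$ jobs.

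Choose a uniformly random path $v_D,\dots,v_0$ from the root to a leaf. In *phase $r$*, for $r=D,\dots,1$, cancel one by one all jobs in the subtree rooted at the sibling of $v_{r-1}$. At the end, only the jobs of the path remain. Their optimum is at most 1, because the jobs of $v_r$ can be spread evenly over the leaves below the sibling of $v_{r-1}$.

Let $A_r$ be the average load that the jobs of $v_D,\dots,v_{r+1}$ place on the leaves below $v_r$, measured after phases $D,\dots,r+1$. Then $A_D=0$. Including the jobs of $v_r$ raises this average to $A_r+\frac12$.

The choice of $v_{r-1}$ is independent of the algorithm's state before phase $r$. So the expected average load of the same jobs on the leaves below $v_{r-1}$ is also $A_r+\frac12$ at that moment.

Phase $r$ allows at most $g(2Q)^{r-1}$ migrations. Each counted job has size at most $Q^{-r}$, and there are $2^{r-1}$ leaves below $v_{r-1}$. The migrations therefore lower the average by at most
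$$\frac{g(2Q)^{r-1}Q^{-r}}{2^{r-1}}=\frac gQ=\frac14.$$
Hence $\mathbb E[A_{r-1}]\ge\mathbb E[A_r]+\frac14$, and so $\mathbb E[A_0]\ge D/4$. The final makespan is at least $A_0$. Therefore some fixed path forces an expected ratio of at least $D/4$. ∎
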